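\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\congest}{CONGEST\xspace}
\newcommand{\Fill}{\textsc{Fill}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}

\title{\textbf{Deterministic \congest Algorithm for MDS on Graphs Without $k$-Regular Subgraphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic \congest algorithm that computes an $O(k)$-approximation of the unweighted minimum dominating set on graphs with no $k$-regular subgraph. It takes $O(\log\Delta/\log\log\Delta)+O_k(1)$ rounds when the nodes know $k$ and a degree bound $\Delta$, which is optimal for every fixed $k\ge4$. These graphs include all graphs of arboricity at most $k/2$, but their arboricity can be $\Omega(\log\log n)$.

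We also prove the converse. If a subgraph-closed class contains a $k$-regular graph for every $k$, then no randomized LOCAL algorithm whose running time is bounded by a function of $\Delta$ achieves a constant factor on it. This determines the subgraph-closed classes on which such algorithms achieve a constant factor.
\end{abstract}

\section{Introduction}

A set of vertices is dominating if every other vertex has a neighbor in it. The minimum dominating set problem (MDS) asks for such a set of the smallest possible size $\gamma(G)$. Throughout the paper the problem is unweighted.

We study it in the LOCAL and \congest models. The $n$ vertices of the input graph have unique identifiers and exchange messages along the edges in synchronous rounds. Messages are unbounded in LOCAL and have $O(\log n)$ bits in \congest. Each vertex must decide whether it joins the solution. We assume that all vertices know an upper bound $\Delta\ge 4$ on the maximum degree.

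On general graphs, Kuhn, Moscibroda and Wattenhofer obtained a randomized $O(\log\Delta)$-approximation in $O(\log^2\Delta)$ rounds~\cite{KMW06}. They also showed that $\Omega(\log\Delta/\log\log\Delta)$ rounds are needed for such a factor~\cite{KMW16}. A long line of work looks for the largest graph classes on which the factor can be made constant. A constant number of rounds suffices on planar graphs~\cite{LPW13} and on classes of bounded expansion~\cite{HKOSV}; see~\cite{AS26,Pic26} for recent refinements.

The most general sparse setting in this line has been bounded arboricity. For arboricity $\alpha$, Lenzen and Wattenhofer~\cite{LW10} gave a randomized $O(\alpha^2)$-approximation in $O(\log n)$ rounds. Amiri~\cite{Ami21} made it deterministic by reducing to set cover of bounded frequency. Morgan, Solomon and Wein~\cite{MSW21} matched the sequential factor $O(\alpha)$ of Bansal and Umboh~\cite{BU17}. Dory, Ghaffari and Ilchi~\cite{DGI22} obtained the factor $(2\alpha+1)(1+\epsilon)$ deterministically in $O(\epsilon^{-1}\log\Delta)$ rounds, and proved that a constant factor needs $\Omega(\log\Delta/\log\log\Delta)$ rounds already for $\alpha=2$. Alipour and Farokhnejad~\cite{AF26} reached this number of rounds with the factor $O(\alpha\log\Delta/\log\log\Delta)$.

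It is natural to ask whether bounded arboricity is where constant factors end. We show that it is not, and we find the exact boundary among subgraph-closed classes for algorithms whose running time depends only on $\Delta$.

\subsubsection*{Bottlenecks Beyond Bounded Arboricity}

The algorithms above rest on an orientation in which every vertex has $O(\alpha)$ parents, whether the orientation is computed or only used in the analysis. A vertex may be charged once per parent, so $\alpha$ enters the approximation factor.

A graph of arboricity $\alpha$ has no $2\alpha$-regular subgraph, but the converse fails. Pyber, R\"odl and Szemer\'edi~\cite{PRS95} constructed graphs of average degree $\Omega(\log\log n)$ with no $k$-regular subgraph for any $k\ge3$. In these graphs a typical vertex has many hubs as neighbors, and the degrees of these hubs are of very different orders. No orientation has bounded out-degree, so the guarantees above are not constant.

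Hubs cause trouble in two ways. As dominators they create large sets, and as vertices to be dominated they create elements of high frequency. A primal-dual algorithm deals with the first. Against the second it may buy far too many sets, since a few hubs can make all their neighbors tight at once. Linear programming handles both, but known solvers with small messages take $O(\log^2\Delta)$ rounds.

\subsubsection*{Our Contribution and Earlier Techniques}

Let $\gamma^*(G)\le\gamma(G)$ be the optimum of the LP relaxation of MDS.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a deterministic \congest algorithm that, on any graph $G$ with no $k$-regular subgraph and maximum degree at most $\Delta$, computes a dominating set of size $O(k)\cdot\gamma^*(G)$ in $O(\log\Delta/\log\log\Delta)+O_k(1)$ rounds. The nodes know $k$ and $\Delta$. Only the additive term hides a dependence on $k$.
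\end{theorem}

Graphs of arboricity $2$ have no $k$-regular subgraph for $k\ge4$. By~\cite{DGI22}, the number of rounds is therefore optimal for every fixed $k\ge 4$.

\begin{theorem}\label{thm:lower}
Let $\mathcal C$ be a subgraph-closed class that contains a $k$-regular graph for every $k$. Let $\rho$ be a constant and $f$ a function. No randomized LOCAL algorithm that knows $n$ and $\Delta$ and runs in $f(\Delta)$ rounds outputs, on every $G\in\mathcal C$ of maximum degree at most $\Delta$, a dominating set of expected size at most $\rho\,\gamma(G)$.
\end{theorem}

Together the theorems show that, for the existence of a constant factor on such classes, nothing is gained from randomness, large messages, or a larger function of $\Delta$.

\begin{corollary}\label{cor:dichotomy}
For a subgraph-closed class $\mathcal C$ the following are equivalent.
\begin{enumerate}
\item For some $k\ge 2$, no graph in $\mathcal C$ is $k$-regular.
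\item MDS has a randomized LOCAL algorithm on $\mathcal C$ with constant expected approximation factor and running time bounded by a function of $\Delta$.
\item MDS has a deterministic \congest algorithm on $\mathcal C$ with constant approximation factor and running time $O(\log\Delta/\log\log\Delta)$.
\end{enumerate}
\end{corollary}

Like~\cite{Ami21}, we treat MDS as set cover. The algorithm has three stages. The first makes all sets small. The second exchanges the roles of sets and elements and makes the frequencies small. What remains has degree polylogarithmic in $\Delta$, so the third stage can afford to solve and round LPs repeatedly. The first two stages are paid for by one structural statement, Lemma~\ref{lem:key}: without regular subgraphs, a packing made of very small weights uses only a very small part of the available capacity.

Several ingredients come from earlier work. Capping the dual values and analyzing them through an orientation is from~\cite{DGI22}. The rule that speeds up their growth is from the covering algorithms of~\cite{BCS17,BEKS19}. Each rounding step in the third stage is a threshold rounding in the spirit of~\cite{BU17}. Balancing degrees by sampling, after controlling codegrees, is an idea of Janzer and Sudakov~\cite{JS23}. The statement closest to Lemma~\ref{lem:key} is~\cite[Lemma~3.4]{CJMM}, whose hypothesis depends on $n$; we need a version that does not. The lower bound is an indistinguishability argument of the kind used in~\cite{GS14}, carried out inside an arbitrary regular graph.

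\section{Useful Notation and Tools}

We write $N(v)$ for the neighborhood of $v$. For a nonnegative function $z$ on vertices, $z(S)$ is its sum over $S$ and $|z|$ is its total. Logarithms are to base $2$. We use three known results.

\begin{theorem}[Chakraborti, Janzer, Methuku and Montgomery~{\cite[Theorem~1.13]{CJMM}}]\label{thm:cjmm}
For every $\lambda\ge1$ there is $c(\lambda)>0$ such that every graph with average degree $d$ and maximum degree at most $\lambda d$ has an $r$-regular subgraph for all $r\le c(\lambda)d$.
\end{theorem}

\begin{theorem}[Janzer and Sudakov~\cite{JS23}]\label{thm:js}
For every $k$ there is $C_k$ such that every graph with maximum degree $\Delta\ge3$ and average degree at least $C_k\log\log\Delta$ has a $k$-regular subgraph.
\end{theorem}

\begin{theorem}[Kuhn, Moscibroda and Wattenhofer~\cite{KMW06}]\label{thm:kmw}
Consider fractional weighted set cover in which set sizes, frequencies and ratios of costs are all $O(D)$. A $3/2$-approximate solution can be computed deterministically in $O(\log^2D)$ \congest rounds.
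\end{theorem}

\section{Deterministic \congest Algorithm}

In this section $G$ has no $k$-regular subgraph and $\gamma^*=\gamma^*(G)$. We fix
\[
s=\max\{18,\ \lceil 36k/c(1296)\rceil\}=O(k).
\]

\subsection{The Set Cover Instance and its Sparsity}

Let $H$ be the bipartite graph whose sides $A$ and $B$ are two copies of $V(G)$. Join $a\in A$ to $b\in B$ if the corresponding vertices are equal or adjacent. We call the vertices of $A$ \emph{sets} and those of $B$ \emph{elements}. All degrees in $H$ are at most $\Delta+1$, and each node of $G$ simulates its two copies.

To \emph{select} a set or an element is to put the corresponding vertex into the solution. An element is dominated once it, or one of its neighbors in $H$, is selected. A \emph{packing} is a function $y\colon B\to\mathbb R_{\ge0}$ with $y(N(a))\le1$ for all $a\in A$. By LP duality, every packing has $|y|\le\gamma^*$.

The first lemma turns the absence of regular subgraphs into a form suited to sampling arguments.

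\begin{lemma}\label{lem:random}
There is no random subgraph $F$ of $H$ with all of the following properties.
\begin{enumerate}
\item The expected number $m$ of edges of $F$ is positive.
\item The expected number of vertices of $F$ is at most $9m/s$.
\item Conditioned on any given edge being in $F$, the expected number of other edges of $F$ that meet it is at most $9s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $F$ exists. Delete every edge that meets at least $18s$ other edges. The resulting graph $F'$ has maximum degree at most $18s$. By Markov's inequality it has at least $m/2$ edges in expectation, so
\[
\E\big[\,2|E(F')|-(s/9)|V(F')|\,\big]\ge0 .
\]
Hence some nonempty outcome $F'$ has average degree at least $s/9$.

Map $F'$ to $G$ by identifying the two copies of each vertex. At most $|V(F')|/2$ edges become loops, which we discard, and every edge of $G$ has at most two preimages. The image has average degree at least $s/18-1/2\ge s/36$ and maximum degree at most $36s$. By Theorem~\ref{thm:cjmm} it has a $k$-regular subgraph, a contradiction.
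\end{proof}

The next lemma is symmetric in the two sides of $H$, and we will use it in both directions. Note that $s$ does not grow with $\lambda$. Put $M=4s^3$ and $C=M^{s^2}$.

\begin{lemma}\label{lem:key}
Let $\lambda\ge2s^2$, and let $X$ and $Y$ be vertex sets on opposite sides of $H$. Suppose each $v\in X$ has a weight $z_v\in[0,\lambda^{-C}]$ and a set $N_v\subseteq N(v)\cap Y$ of size $s$, and that
\[
\sum_{v:\,w\in N_v}z_v\le1\qquad\text{for every } w\in Y.
\]
Then $z(X)\le|Y|/\lambda$.
\end{lemma}

\begin{proof}
Suppose $z(X)>|Y|/\lambda$. We construct a random subgraph that contradicts Lemma~\ref{lem:random}.

\emph{Step 1: a gap in the codegrees.}
For distinct $w,w'\in Y$, let $z(w,w')$ be the total weight of the $v$ with $w,w'\in N_v$. Put $\theta_j=\lambda^{-M^j}$. Each $N_v$ has fewer than $s^2$ pairs. So for some $j\in\{0,\dots,s^2-1\}$, none of its pairs has $z(w,w')\in[\theta_{j+1},\theta_j)$. Fix a value $j$ that works for all vertices of a set $X_1\subseteq X$ with $z(X_1)\ge z(X)/s^2$. Write $\theta=\theta_j$. Then
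\[
\theta\le\frac1\lambda\le\frac1{2s^2},\qquad \theta_{j+1}=\theta^M\ge\lambda^{-C}.
\]
Call a pair \emph{heavy} if $z(w,w')\ge\theta$. Since $\sum_{w'}z(w,w')\le s$, each $w$ lies in at most $s/\theta$ heavy pairs. For $v\in X_1$, the \emph{blocks of $v$} are the vertex sets of the components of the graph of heavy pairs on $N_v$. If $w$ and $w'$ lie in different blocks of $v$, then $z(w,w')<\theta^M$.

\emph{Step 2: making the blocks disjoint.}
A block containing $w$ can be built from $\{w\}$ in $s-1$ steps, each of which does nothing or adds a heavy partner of a vertex already present. A step has at most $s^2/\theta+1\le\theta^{-2}$ options. So $w$ lies in at most $\theta^{-2s}$ distinct blocks.

Let each $w$ that lies in some block choose one of them, uniformly and independently. Call $v\in X_1$ \emph{consistent} if every $w\in N_v$ chooses the block of $v$ that contains it. This has probability at least $\theta^{2s^2}$. Fix the choices so that the set $X_2$ of consistent vertices satisfies
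\[
z(X_2)\ \ge\ \theta^{2s^2}z(X_1)\ >\ \theta^{2s^2+2}|Y|\ \ge\ \varepsilon|Y|,
\qquad\text{where }\varepsilon=\theta^{3s^2}.
\]
Any two blocks of vertices in $X_2$ are equal or disjoint. In particular there are at most $|Y|$ such blocks.

The \emph{load} of a block is the total weight of the remaining vertices of $X_2$ that have it as a block. While some block in use has load below $\varepsilon$, discard all vertices that use it. Each block is treated at most once, so we discard weight at most $\varepsilon|Y|$. We are left with a set $X_3$ of weight $Z>0$ such that every block $\beta$ in use has load $p_\beta\in[\varepsilon,1]$. For $w\in\beta$, the vertices $v\in X_3$ with $w\in N_v$ are exactly those that have $\beta$ as a block.

\emph{Step 3: sampling.}
Keep each block $\beta$ in use independently with probability $p_\beta$. Then consider the $v\in X_3$ all of whose blocks were kept, and keep each of them independently with probability
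\[
\frac{s\,z_v}{\prod_{\beta\text{ block of }v}p_\beta}\ \le\ s\,\theta^M\varepsilon^{-s}\ =\ s\,\theta^{s^3}\ \le\ 1 .
\]
Let $F$ consist of the vertices of the kept blocks, the kept vertices $v$, and the edges from each kept $v$ to $N_v$.

A vertex $v$ is kept with probability exactly $sz_v$. So $F$ has $m=s^2Z$ edges in expectation. Its expected number of vertices is $sZ+\sum_\beta|\beta|p_\beta=2sZ=2m/s$.

Now condition on an edge $vw$ being in $F$, that is, on $v$ being kept. There are $s-1$ other edges at $v$. Let $\beta$ be the block of $w$. Another vertex $v'\in X_3$ with $w\in N_{v'}$ is kept with conditional probability
\[
\frac{s\,z_{v'}}{\prod_{\beta'\text{ block of both }v\text{ and }v'}p_{\beta'}} .
\]
The vertices $v'$ that share only $\beta$ with $v$ contribute at most $sp_\beta/p_\beta=s$ in total. For any other $v'$, the set $N_{v'}$ contains $w$ and a vertex $w'$ from a different block of $v$. These $v'$ have total weight at most $s\theta^M$, so they contribute at most $s^2\theta^M\varepsilon^{-s}\le s$. Thus $vw$ meets at most $3s$ other edges in expectation, and $F$ contradicts Lemma~\ref{lem:random}.
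\end{proof}

We also need a weak bound on the arboricity. By Theorem~\ref{thm:js}, every subgraph of $G$ has a vertex of degree $O_k(\log\log\Delta)$, so $G$ has an orientation with out-degrees of this order. It lifts to $H$ with out-degrees larger by at most one. From now on, $\alpha=O_k(\log\log\Delta)$ is an integer with $\alpha\ge s^2$ that bounds the out-degrees in a fixed orientation of $H$. The algorithm never computes this orientation.

Put $q=\lceil(\log\Delta)^{1/5}\rceil$. There is a threshold $\Delta_0$, depending only on $k$, such that
\begin{equation}\label{eq:large}
(8\alpha)^C\le q\qquad\text{whenever }\Delta\ge\Delta_0 .
\end{equation}

\subsection{A Procedure for Growing Weights}

The first two stages use the same procedure, \Fill, and are run only when $\Delta\ge\Delta_0$. The procedure works on a subgraph of $H$ in which one side is declared to consist of \emph{variables} and the other of \emph{constraints}. Its parameters are a cap $\eta\le1/2$ and a stopping rule.

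A variable $v$ has a value $z_v$, initially $0$, and a step $\delta_v$, initially $\eta/(\Delta+1)$. It is \emph{full} if $z_v\ge\eta$. It is \emph{active} until it is full or the stopping rule applies to it. A constraint $c$ has a load $\ell_c$, initially $0$. It is \emph{open} while $\ell_c<1/2$, and \emph{closed} afterwards. The procedure runs for
\[
I=\lceil\log_q(\Delta+1)\rceil+q^4+1=O(\log\Delta/\log\log\Delta)
\]
iterations. The states active and open are updated between iterations. One iteration is as follows.
\begin{enumerate}
\item Each open constraint $c$ computes the sum $R_c$ of the steps of its active neighbors and adds it to $\ell_c$. It is \emph{busy} in this iteration if $R_c>1/(2q)$.
\item Each active variable $v$ adds $\delta_v$ to $z_v$. Then, if none of its neighbors is busy, it replaces $\delta_v$ by $\min\{q\delta_v,\eta\}$.
\end{enumerate}
An iteration takes $O(1)$ rounds with messages of $O(1)$ bits, since it is enough to announce changes of state and whether a step was raised.

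\begin{lemma}\label{lem:fill}
At the end of \Fill, all values are below $2\eta$ and all loads are at most $1$. Every variable that is still active has more than $q^3$ neighbors that were busy at some time.
\end{lemma}

\begin{proof}
Steps never exceed $\eta$, which gives the bound on the values. We claim that $R_c\le1/2$ whenever $c$ is open. Initially $R_c\le\eta$. If $c$ is busy, none of its neighbors raises its step. Otherwise $R_c\le1/(2q)$, and it grows by a factor of at most $q$. This proves the claim, and the bound on the loads follows.

A busy constraint gains load more than $1/(2q)$, so each constraint is busy at most $q$ times. After $\lceil\log_q(\Delta+1)\rceil$ iterations without a busy neighbor, an active variable has step $\eta$, and it becomes full in its next iteration. So a variable that is still active at the end had a busy neighbor in more than $q^4$ iterations. These involve more than $q^3$ different neighbors.
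\end{proof}

\subsection{Algorithm and Proof of its Correctness}

The first two stages of Algorithm~\ref{alg:main} leave a set $U_2$ of elements still to be dominated. Call a set \emph{large} if it has at least $s$ neighbors in $U_2$. For $U\subseteq U_2$, the third stage uses the following LP, in which $x$ is defined on the large sets only and $w$ on $U$:
\[
\LP(U)=\min\Big\{\,|x|+\frac{|w|}{s}\ :\ x(N(b))+w_b\ge1\ \text{ for all } b\in U,\quad x,w\ge0\,\Big\}.
\]
This is a fractional set cover problem in which each element can also be covered on its own at cost $1/s$.

\begin{algorithm}[h]
\caption{Approximation of MDS on graphs with no $k$-regular subgraph.}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $\Delta<\Delta_0$, set $U_2=B$ and $D=\max\{\Delta+1,s\}$, and go to Stage 3. Otherwise set $D=(2q^6)^C$.
\STATE \textbf{Stage 1.} Run \Fill with the elements as variables, the sets as constraints, and $\eta=q^{-3}$. A variable stops when it has a closed neighbor. Select the closed sets and the elements that are still active. Let $U_1$ consist of the full elements with no closed neighbor.
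\STATE \textbf{Stage 2.} Run \Fill with the sets as variables, the elements of $U_1$ as constraints, and $\eta=1/(2D)$. A variable stops when it has fewer than $s$ open neighbors, possibly before the first iteration. Select the closed elements. Let $U_2$ consist of the open ones.
\STATE \textbf{Stage 3.} Set $U=U_2$ and repeat the following $\lceil\log_{4/3}D\rceil$ times. Compute a $3/2$-approximate solution $(x,w)$ of $\LP(U)$. Select the large sets with $x_a\ge1/(2s)$ and the elements with $w_b\ge1/2$. Remove from $U$ the selected elements and the neighbors of the selected sets.
\STATE Select all elements that remain in $U$.
\end{algorithmic}
\end{algorithm}

Every element is dropped only after it has been dominated, so the output is a dominating set. We bound the cost of each stage in turn.

\begin{lemma}\label{lem:stage1}
Stage 1 selects at most $(8s+1)\gamma^*$ vertices. Every set has at most $q^3$ neighbors in $U_1$, and $|U_1|\le q^3\gamma^*$.
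\end{lemma}

\begin{proof}
Let $y$ be the final values. All neighbors of a set stop when it closes, so $\ell_a=y(N(a))$ for every set $a$. By Lemma~\ref{lem:fill}, $y$ is a packing. Every element of $U_1$ has $y_b\ge q^{-3}$, which gives both claims about $U_1$.

The \emph{inflow} of a set $a$ is the sum of $y_b$ over the edges oriented from $b$ to $a$. It is at least $\ell_a-2\alpha q^{-3}\ge\ell_a-1/(4q)$, because $8\alpha\le q$.

Let $T$ be the collection of closed sets, and let $t(b)\le\alpha$ be the number of out-neighbors of the element $b$ in $T$. Each closed set has inflow at least $1/4$, so
\[
\sum_b y_b\,t(b)\ge|T|/4 .
\]
Let $X=\{b:t(b)\ge s\}$, and for $b\in X$ let $N_b$ consist of $s$ of these out-neighbors. By~\eqref{eq:large}, $y_b<2q^{-3}\le(8\alpha)^{-C}$. Lemma~\ref{lem:key} with $Y=T$ and $\lambda=8\alpha$ gives $y(X)\le|T|/(8\alpha)$. So $X$ contributes at most $|T|/8$ to the displayed sum. The other elements contribute at most $s|y|$. Therefore $|T|\le8s|y|\le 8s\gamma^*$.

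It remains to count the set $W$ of elements that are still active. Let $S$ be the collection of sets that were ever busy. Each has load above $1/(2q)$, hence inflow at least $1/(4q)$. The total inflow is at most $\alpha|y|$, so $|S|\le4q\alpha|y|$. By Lemma~\ref{lem:fill}, there are at least $q^3|W|$ edges between $W$ and $S$. By the orientation, there are at most $\alpha(|W|+|S|)$. Hence
\[
|W|\le\frac{2\alpha|S|}{q^3}\le\frac{8\alpha^2}{q^2}\,|y|\le\gamma^*. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage2}
Stage 2 selects at most $\gamma^*$ vertices. The subgraph of $H$ induced by $U_2$ and the large sets has maximum degree at most $D$.
\end{lemma}

\begin{proof}
Let $z$ be the final values, so $z_a<1/D=(2q^6)^{-C}$. A set $a$ with $z_a>0$ had at least $s$ open neighbors at the start of its last active iteration. Let $N_a$ consist of $s$ of them. They were open whenever $a$ was active, so all of $z_a$ is counted in each of their loads. It follows that $\sum_{a:\,b\in N_a}z_a\le\ell_b\le1$ for all $b\in U_1$. Lemma~\ref{lem:key} with $Y=U_1$ and $\lambda=2q^6$ gives $|z|\le|U_1|/(2q^6)$.

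Each set has at most $q^3$ neighbors in $U_1$, so the loads sum to at most $q^3|z|$. A closed element has load at least $1/2$. The number of closed elements is thus at most $2q^3|z|\le|U_1|/q^3\le\gamma^*$.

Since no variable has more than $q^3$ neighbors, Lemma~\ref{lem:fill} shows that none is active at the end. The stopping rule never applied to a large set, so every large set is full and has value at least $1/(2D)$. An element of $U_2$ stayed open, so its load is below $1/2$ and includes the whole value of each neighbor. It therefore has fewer than $D$ large neighbors. Finally, each set has at most $q^3\le D$ neighbors in $U_2$.
\end{proof}

If $\Delta<\Delta_0$, the degree bound of Lemma~\ref{lem:stage2} holds trivially. In both cases $D\ge s$.

\begin{lemma}\label{lem:stage3}
Stage 3 and the last line together select at most $(12s+1)\gamma^*$ vertices.
\end{lemma}

\begin{proof}
The dual of $\LP(U)$ maximizes $|y|$ over $y\colon U\to[0,1/s]$, subject to $y(N(a))\le1$ for all large sets $a$. The other sets have fewer than $s$ neighbors in $U$, so every dual solution is a packing. Hence $\LP(U)\le\gamma^*$. The constant function $1/D$ is a dual solution, so $|U|\le D\cdot\LP(U)$.

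Consider one repetition. Let $(x,w)$ have value $\nu\le\frac32\LP(U)$, and let $U'$ be the set of elements that remain. The repetition selects at most $2s|x|+2|w|=2s\nu$ vertices. Every $b\in U'$ has $x(N(b))>1/2$, and all its large neighbors have $x_a<1/(2s)$. We claim that
\begin{equation}\label{eq:drop}
\LP(U')\le\nu/2 .
\end{equation}

Otherwise there is a dual solution $y$ for $U'$ with $|y|>\nu/2$. We have
\[
\sum_b y_b\,x(N(b))=\sum_a x_a\,y(N(a))\le|x|\le\nu .
\]
So the elements with $x(N(b))>4$ have total $y$-value at most $\nu/4$. Set their values to zero. Afterwards $|y|>\nu/4\ge|x|/4$.

Independently keep each large set that has $x_a<1/(2s)$ with probability $2sx_a$, and each element of $U'$ with probability $sy_b$. Let $F$ be the subgraph of $H$ induced by the kept vertices. Its expected number of edges is
\[
m=2s^2\sum_b y_b\,x(N(b))\ge s^2|y|>0 .
\]
Its expected number of vertices is at most $2s|x|+s|y|\le9s|y|\le9m/s$. Given an edge $ab$ of $F$, the expected number of other edges is at most $s\,y(N(a))\le s$ at $a$, and at most $2s\,x(N(b))\le8s$ at $b$. This contradicts Lemma~\ref{lem:random} and proves~\eqref{eq:drop}.

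Thus each repetition multiplies $\LP(U)$ by at most $3/4$. All repetitions together select at most $2s\cdot\frac32\cdot4\gamma^*=12s\gamma^*$ vertices. At the end $\LP(U)\le\gamma^*/D$, so $|U|\le\gamma^*$.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:stage1}--\ref{lem:stage3}, the output has at most $(20s+3)\gamma^*=O(k)\cdot\gamma^*$ vertices. The first two stages take $O(I)=O(\log\Delta/\log\log\Delta)$ rounds. By Theorem~\ref{thm:kmw}, the third takes $O(\log^3D)$ rounds. If $\Delta<\Delta_0$, this is $O_k(1)$. Otherwise it is $O_k((\log\log\Delta)^3)$, which is at most $\log\Delta/\log\log\Delta+O_k(1)$.
\end{proof}

The additive term $O_k(1)$ is very large. Running only Stage 3 and the last line, with $U_2=B$ and $D=\max\{\Delta+1,s\}$, avoids it: this gives the factor $O(k)$ in $O(\log^3(k\Delta))$ rounds for all $k$ and $\Delta$.

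\section{Classes That Contain Regular Graphs of Every Degree}

Inside a regular graph of very large degree we construct two random subgraphs of bounded degree. They look alike to a local algorithm, but only one of them has a small dominating set.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose such an algorithm exists. Fix an integer $r\ge2$, and put
\[
\pi=2^{-r}/100,\qquad d=r(1-\pi)/\pi .
\]
Let $G\in\mathcal C$ be a $k$-regular graph on $n$ vertices. All asymptotic notation in this proof refers to $k\to\infty$ with $r$ fixed, and is uniform over the vertices.

\emph{The two graphs.}
Assign each vertex independently to at most one of the sets $P_1,\dots,P_r$, with probability $\pi/r$ for each. By the Chernoff bound, the probability that a given vertex does not have $(1\pm k^{-1/3})\pi k/r$ neighbors in every $P_i$ is $\exp(-\Omega(k^{1/3}))$. Each of these events depends on at most $k^2$ others. By the Lov\'asz Local Lemma we can fix the sets so that none of the events occurs. Let $P=\bigcup_iP_i$ and $Q=V(G)\setminus P$. Counting edges gives $|P_i|=(1\pm o(1))\pi n/r$.

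Every $u\in Q$ now makes $r$ picks, and all picks are independent. For the graph $G_0$, each pick is uniform in $N(u)\cap P$. For the graph $G_1$, the $i$-th pick is uniform in $N(u)\cap P_i$. In both cases the graph has vertex set $V(G)$ and joins each $u\in Q$ to its picks.

In both graphs, $u$ picks a given neighbor $a\in P$ with probability $(1\pm o(1))r/(\pi k)$. So $\deg(a)$ is a sum of independent indicators with mean $(1\pm o(1))d$, and its second moment is bounded. We can therefore choose $\Delta\ge\max\{r,4\}$, depending only on $r$, such that for large $k$ and all $a\in P$,
\begin{equation}\label{eq:tail}
\E\big[(\deg(a)+1)\cdot\mathbf 1_{\deg(a)>\Delta}\big]\le1/r .
\end{equation}
Obtain $G'_j$ from $G_j$ by deleting all edges at vertices of degree above $\Delta$. Both $G'_0$ and $G'_1$ belong to $\mathcal C$ and have maximum degree at most $\Delta$.

\emph{The graphs look alike.}
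Consider the random rooted tree whose levels alternate between the types $P$ and $Q$. A node of type $P$ has $\mathrm{Poisson}(d)$ children. A node of type $Q$ has $r-1$ children, or $r$ if it is the root. We claim that for every fixed radius, the ball around any vertex of $G_j$, viewed as an unlabelled rooted graph, is within total variation distance $o(1)$ of the ball in this tree with a root of the same type.

Explore $G_j$ in breadth-first order. On discovering $u\in Q$, reveal all its picks. On processing $a\in P$, reveal which undiscovered vertices picked it. Suppose at most $L$ vertices have been discovered so far, where $L$ is a constant. All we know about an undiscovered $u\in Q$ is that it avoided the processed vertices, an event of probability $1-O(1/k)$. So the $(1\pm o(1))(1-\pi)k$ undiscovered neighbors of $a$ in $Q$ pick it independently, each with probability $(1\pm o(1))r/(\pi k)$. The number that do is $\mathrm{Poisson}(d)$ up to an error $o(1)$. With probability $1-o(1)$, their other picks are all distinct and undiscovered. The probability that the ball in the tree has more than $L$ nodes tends to $0$ as $L\to\infty$, and the claim follows.

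Run the algorithm on $G'_j$ with uniformly random identifiers from $\{1,\dots,n\}$ and random port numbers. Let $\sigma_j$ be the expected size of its output. Given $G_j$, the probability that a vertex is selected depends only on $n$ and on the isomorphism type of its ball of radius $f(\Delta)+2$ in $G_j$. Hence
\begin{equation}\label{eq:alike}
\sigma_0\le\sigma_1+o(n).
\end{equation}

\emph{The graph $G'_1$ has a small dominating set.}
In $G_1$, the set $P_1$ dominates $Q$. Add each vertex of $Q$ independently with probability $(\ln r)/d$. This adds $(1+o(1))\pi n(\ln r)/r$ vertices in expectation, and leaves a given $a\in P$ undominated with probability at most $(1+o(1))/r$. Add all undominated vertices, and all endpoints of the edges deleted in passing to $G'_1$. By~\eqref{eq:tail}, the latter number at most $|P|/r$ in expectation. The result dominates $G'_1$, so
\begin{equation}\label{eq:small}
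\sigma_1\le\rho\,\E[\gamma(G'_1)]\le\rho\,(\ln r+3+o(1))\,\frac{\pi n}{r}.
\end{equation}

\emph{The graph $G'_0$ does not.}
Fix $T\subseteq P$ with $|T|\le\pi n/4$. For $u\in Q$, let $t_u$ be the fraction of its $G$-neighbors in $P$ that lie in $T$. For large $k$, the average of $t_u$ over $Q$ is at most
\[
\frac{k|T|}{(1-o(1))\,\pi k\,|Q|}\le\frac12 .
\]
By convexity, the expected number of vertices of $Q$ with no pick in $T$ is
\[
\sum_{u\in Q}(1-t_u)^r\ge2^{-r}|Q|\ge50\pi n .
\]
By the Chernoff bound, this number is below $25\pi n$ with probability at most $e^{-6\pi n}$. There are at most $2^{|P|}\le e^{2\pi n}$ choices of $T$. So with probability $1-o(1)$, every such $T$ leaves at least $25\pi n$ vertices of $Q$ without a neighbor in $T$.

A dominating set that meets $P$ in $T$ must contain all those vertices. Hence $\gamma(G'_0)\ge\gamma(G_0)>\pi n/4$ with probability $1-o(1)$, and $\sigma_0\ge(1-o(1))\pi n/4$.

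Combining this with~\eqref{eq:alike} and~\eqref{eq:small}, and letting $k\to\infty$, we get
\begin{equation}\label{eq:ratio}
\rho\ge\frac{r}{4(\ln r+3)} .
\end{equation}
This fails for large $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The class is subgraph-closed, so under (1) none of its members has a $k$-regular subgraph. Theorem~\ref{thm:main} then gives (3). Clearly (3) implies (2), and (2) implies (1) by Theorem~\ref{thm:lower}.
\end{proof}

\textbf{Can the factor $O(k)$ be improved?} Not by much. Our algorithm uses polynomial-time local computation. It is NP-hard to approximate MDS within $\alpha-1-\epsilon$ on graphs of arboricity $\alpha$~\cite{BU17}, so for such algorithms the factor is optimal up to a constant unless $\mathrm P=\mathrm{NP}$.

There is also an unconditional bound. Apply the construction above inside large complete graphs with $r=k-1$, where $k\ge3$ is now the excluded degree. The graphs $G'_0$ and $G'_1$ are bipartite with degrees below $k$ on one side, so they have no $k$-regular subgraph. By~\eqref{eq:ratio}, every LOCAL algorithm whose running time is bounded by a function of $\Delta$ has factor $\Omega(k/\log k)$ on graphs with no $k$-regular subgraph.

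\section{Conclusion and Further Research Directions}

Among subgraph-closed classes, regular subgraphs are the only obstacle to approximating unweighted MDS within a constant factor in time bounded by a function of $\Delta$. When they are excluded, $O(\log\Delta/\log\log\Delta)$ deterministic \congest rounds suffice.

Three questions remain. First, Theorem~\ref{thm:lower} says nothing about running times that grow with $n$. Some restriction on time is necessary, since LOCAL algorithms can solve MDS exactly in diameter time. We do not know whether the theorem extends to, say, $f(\Delta)\cdot\log^*n$ rounds.

Second, Theorem~\ref{thm:main} is optimal over all graphs with no $k$-regular subgraph, but particular classes allow faster algorithms. Corollary~\ref{cor:dichotomy} does not identify the classes on which a constant number of rounds suffices.

Third, we do not settle the complexity as a function of $n$ alone. For fixed $k\ge4$ our bound is $O(\log n/\log\log n)$, while the lower bound from~\cite{KMW16,DGI22} is $\Omega(\sqrt{\log n/\log\log n})$. A similar gap is open for constant factor vertex cover; see~\cite{DP26,KS26}.

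\end{document}
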